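\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{hypo}{Hypotheses}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}^n_+}
\newcommand{\Rpp}{\mathrm{int}(\mathbb{R}^n_+)}

\title{A Short Proof of Global Stabilization\\
for a Class of Partially Known Positive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Mailleret, Gouz\'e and Bernard
on positive systems $\dot x=uf(x)+c\psi(x)$ whose scalar term $\psi$ is
measured but unknown. Suppose that $\psi>0$ in the open orthant, and that the
system $\dot z=\gamma f(z)+c$ is strongly positive and has an interior,
globally asymptotically stable equilibrium. The theorem says that the feedback
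$u=\gamma\psi(x)$ makes this equilibrium globally asymptotically stable on the
open orthant. We obtain each closed loop trajectory from one scalar
differential equation with a bounded right-hand side. For locally Lipschitz
$f$ and $\psi$, the only tool needed is the Cauchy--Lipschitz theorem. We then
give an elementary proof, with an explicit exponential rate, of the result on
concave cooperative systems that serves to check the hypotheses. A bioreactor
model shows that this rate can be attained.
\end{abstract}

\noindent\textbf{Key-words:} Positive systems, Output feedback, Global
stabilization, Time rescaling.

\section{Introduction}

A differential system is called positive when non-negative initial data give
non-negative solutions. Models of concentrations and of populations are of
this kind \cite{Luenberger,Farina}. They often contain a reaction rate that is
easier to measure than to model.

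In this paper we return to the main theorem of Mailleret, Gouz\'e and Bernard
\cite[Theorem 1]{MGB06} (see \cite{MGB08} for the journal version). It extends
a result on bioreactors \cite{MBS04}, and stabilizes a class of such models by
an input proportional to the measured rate. The rate is assumed positive in
the open orthant, and the system obtained by freezing it is assumed strongly
positive and globally asymptotically stable. The proof in \cite{MGB06} rests
on Kurzweil's converse Lyapunov theorem \cite{Kurzweil}. We prove the same
statement in a few lines, using only existence and uniqueness of solutions.
The underlying idea, a rescaling of time, is classical. The economy over its
usual form comes from computing the new time along the frozen system, so that
nothing has to be established beforehand about the closed loop.

We first fix the vocabulary and prove the one fact on positivity that is
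needed. We next state the theorem, prove it, and compare the proof with
earlier arguments. We then turn to the sufficient conditions of \cite{MGB06},
which occupy the longest proof of that paper, and derive them from a single
matrix inequality. An example and a brief discussion come last.

\section{Preliminaries}

\subsection{Notations}

The maps that define our systems are locally Lipschitz on an open set
containing the closed orthant $\Rp$. This covers the smooth setting of
\cite{MGB06}. We write:
\begin{itemize}
\item $x\geq x'$ when $x_i\geq x'_i$ for all $i$, and likewise for matrices;
\item $x\gg x'$ when $x_i>x'_i$ for all $i$, so that $\Rpp=\{x\gg0\}$;
\item $Dh(x)$ for the Jacobian matrix at $x$ of a $C^1$ map $h$.
\end{itemize}

For an autonomous system
\begin{equation}\label{ref}
\dot z=h(z),
\end{equation}
the Cauchy--Lipschitz theorem gives a unique maximal solution from each
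initial state. This solution exists for all positive times unless it leaves
every compact subset of the domain in finite time. In particular:
\begin{itemize}
\item[(CL)] If $a:[0,\infty)\to[m,M]$ is locally Lipschitz and
$0<m\leq M<\infty$, then $\dot\tau=a(\tau)$, $\tau(0)=0$, has a solution on
$[0,\infty)$, and $mt\leq\tau(t)\leq Mt$.
\end{itemize}
(To have an open domain, extend $a$ to the left by the constant $a(0)$.)

\subsection{Positivity and stability}

\begin{defn}[Positive Systems]
System (\ref{ref}) is positive (resp.\ strongly positive) if $h_i(z)\geq0$
(resp.\ $h_i(z)>0$) whenever $z\geq0$ and $z_i=0$.
\end{defn}

\begin{defn}[Global Asymptotic Stability]
An equilibrium $x^\star\in S$ is GAS on the set $S$ if:
\begin{itemize}
\item every solution starting in $S$ exists for all positive times, stays in
$S$ and tends to $x^\star$;
\item for every $\varepsilon>0$ there is $\delta>0$ such that solutions
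starting in $S$ within $\delta$ of $x^\star$ stay within $\varepsilon$ of
$x^\star$.
\end{itemize}
\end{defn}

The following fact is standard.

\begin{prop}\label{pos}
If system (\ref{ref}) is strongly positive and $z(0)\geq0$, then $z(s)\gg0$ at
every time $s>0$ at which $z$ is defined.
\end{prop}

\begin{proof}
A component that vanishes at $s=0$ has a positive derivative there, so
$z(s)\gg0$ for small $s>0$. At a first later time with some $z_i=0$, we would
have both $\dot z_i\leq0$ and $\dot z_i=h_i(z)>0$.
\end{proof}

\section{Main result}

\subsection{The class of systems}

As in \cite{MGB06}, the plant is
\begin{equation}\label{plant}
\dot x=uf(x)+c\,\psi(x),\qquad y=\psi(x).
\end{equation}
Here $x\in\R^n$ is the state, $u\geq0$ is a scalar input and $c\in\R^n$ is
constant. The controller has access to the scalar output $y$, but to no
formula for $\psi$. The hypotheses are also those of \cite{MGB06}.

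\begin{hypo}[H1]\leavevmode
\begin{enumerate}
\item $\psi(x)>0$ for $x\gg0$, and $c_i\psi(x)\geq0$ whenever $x\geq0$ and
$x_i=0$.
\item The system $\dot x=f(x)$ is positive.
\item There is $\beta_m\geq0$ such that, for each $\beta>\beta_m$, the system
$\dot z=\beta f(z)+c$ is strongly positive and has an equilibrium
$x^\star_\beta\gg0$ that is GAS on $\Rp$.
\end{enumerate}
\end{hypo}

\subsection{Main result}

\begin{thm}[Mailleret, Gouz\'e and Bernard]\label{main}
Assume H1 and let $\gamma>\beta_m$. Under the feedback $u=\gamma y$, the point
$x^\star_\gamma\gg0$, which satisfies $f(x^\star_\gamma)=-c/\gamma$, is an
equilibrium of system (\ref{plant}) and is GAS on $\Rpp$.
\end{thm}

\begin{proof}
Put $h=\gamma f+c$. Then $h(x^\star_\gamma)=0$, and the closed loop is
\begin{equation}\label{loop}
\dot x=\psi(x)h(x).
\end{equation}
Let $x_0\gg0$, and let $z$ solve $\dot z=h(z)$ with $z(0)=x_0$. By H1-3 and
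Proposition~\ref{pos}, $z(s)\gg0$ for all $s\geq0$ and
$z(s)\to x^\star_\gamma\gg0$. By H1-1, the locally Lipschitz function
$\psi\circ z$ is positive on $[0,\infty)$ and has a finite positive limit. It
therefore lies between two constants $0<m\leq M$. By (CL), the scalar equation
\begin{equation}\label{clock}
\dot\tau=\psi(z(\tau)),\qquad\tau(0)=0,
\end{equation}
has a solution on $[0,\infty)$, and $\tau(t)\geq mt$. The derivative of
$z(\tau(t))$ is $\psi(z(\tau))\,h(z(\tau))$. Hence the unique solution of
(\ref{loop}) starting at $x_0$ is
\begin{equation}\label{formula}
x(t)=z(\tau(t)),\qquad t\geq0.
\end{equation}
It stays in $\Rpp$, and it tends to $x^\star_\gamma$ because
$\tau(t)\to\infty$. Finally, $x$ takes only values taken by $z$. So each pair
$(\varepsilon,\delta)$ expressing the stability of $x^\star_\gamma$ for
$\dot z=h(z)$ is also valid for (\ref{loop}).
\end{proof}

\begin{rem}
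The same proof gives the exact basin of $x^\star_\gamma$ in the closed
orthant, namely $\{x_0\geq0:\psi(x_0)>0\}$. For such an $x_0$, the function
$\psi\circ z$ is still positive on $[0,\infty)$ by Proposition~\ref{pos}, so
(\ref{formula}) holds with $\tau(t)\to\infty$. At any other $x_0\geq0$,
continuity forces $\psi(x_0)=0$, so $x_0$ is a rest point of (\ref{loop})
distinct from $x^\star_\gamma$.
\end{rem}

\subsection{Comments on the proof}

Only the first half of H1-1 was used, together with H1-3 at the single value
$\beta=\gamma$.

The proof in \cite{MGB06} maps the open orthant onto $\R^n$ by logarithms. It
takes a smooth, radially unbounded Lyapunov function from Kurzweil's theorem,
transports it back, and applies Lyapunov's direct theorem to (\ref{loop}).
Most of the work is thus inside the converse theorem. The proof above needs
neither Lyapunov theorem, and no change of coordinates.

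The closest earlier argument is the classical change of time: multiplying a
vector field by a positive function preserves its orbits. See \cite{Chicone},
or \cite[Theorem 2]{Furtat} for a recent statement. As we recall, it was
applied to special cases of this very feedback in \cite{MBS04} and in
Mailleret's thesis \cite{Thesis}. We also recall a scalar differential
equation for the new time being used to transfer stability in \cite{LSW}. We
claim no credit for either device. These attributions are from memory, and we
have not been able to consult the proof printed in \cite{MGB08}.

In its usual form, the change of time starts from the closed loop solution and
sets $s=\int_0^t\psi(x(\sigma))\,d\sigma$. Since $\psi$ may vanish on the
boundary and may be unbounded, a complete proof of Theorem~\ref{main} along
these lines has to:
\begin{enumerate}
\item[(i)] restrict $x$ to the largest interval on which it exists and stays
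in $\Rpp$;
\item[(ii)] invert $t\mapsto s$, differentiate the inverse, and identify the
rescaled curve with an arc of $z$;
\item[(iii)] go back to $x$ to exclude exit and blow-up in finite time;
\item[(iv)] show that $s\to\infty$, so that the arc is the whole forward orbit.
\end{enumerate}
Equation (\ref{clock}) defines the same time, but involves only $z$, whose
behaviour is given by hypothesis. Steps (i) and (ii) then disappear. Steps
(iii) and (iv) become the single observation that a positive continuous
function on $[0,\infty)$ with a finite positive limit lies between two
positive constants.

\section{Sufficient conditions for H1}

The proof of Theorem~\ref{main} is complete and does not depend on this
section. To apply it, however, one must check the global stability in H1-3.
This is done in \cite{MGB06} through a theorem on concave cooperative systems,
which also has a short proof.

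\subsection{Preliminary result}

\begin{defn}[Concave Cooperative Systems]
A matrix is Metzler if its entries off the diagonal are non-negative. For $h$
of class $C^1$, system (\ref{ref}) is cooperative if $Dh(x)$ is Metzler for all
$x\geq0$. It is concave if $0\leq x\leq x'$ implies $Dh(x)\geq Dh(x')$.
\end{defn}

The next statement is \cite[Theorem 5]{MGB06}, with an estimate added.

\begin{thm}\label{spcc}
Let system (\ref{ref}) be strongly positive, concave and cooperative, and
suppose that it has an equilibrium $x^\star\geq0$. Then $x^\star\gg0$. Set
\[
\|v\|_\star=\max_i\frac{|v_i|}{x^\star_i},\qquad
\lambda=\min_i\frac{h_i(0)}{x^\star_i}>0.
\]
Every solution with $z(0)\geq0$ exists for all $s\geq0$ and satisfies
\begin{equation}\label{rate}
\|z(s)-x^\star\|_\star\leq e^{-\lambda s}\,\|z(0)-x^\star\|_\star.
\end{equation}
In particular, $x^\star$ is the only equilibrium in $\Rp$ and is GAS on $\Rp$.
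\end{thm}

\begin{proof}
Strong positivity excludes equilibria on the boundary and gives $h(0)\gg0$.
Thus $x^\star\gg0$ and $\lambda>0$. For $x\geq0$ we have
\[
h(x)=A(x)(x-x^\star),\qquad
A(x)=\int_0^1Dh\bigl(\theta x+(1-\theta)x^\star\bigr)\,d\theta.
\]
The matrix $A(x)$ is Metzler, and concavity gives $A(x)\leq A(0)$. Therefore
\begin{equation}\label{key}
A(x)x^\star\leq A(0)x^\star=-h(0)\leq-\lambda x^\star
\qquad\text{for all }x\geq0.
\end{equation}

Let $z$ be a maximal solution with $z(0)\geq0$. It stays in $\Rp$ by
Proposition~\ref{pos}, so $v=z-x^\star$ satisfies $\dot v=A(z)v$. Fix
$\rho>\|v(0)\|_\star$ and $0<\nu<\lambda$, and put $r(s)=\rho e^{-\nu s}$.
Suppose that $\|v\|_\star$ reaches $r$ at a first time $s_1>0$. At that time,
$|v_j|\leq rx^\star_j$ for all $j$, and $|v_i|=rx^\star_i>0$ for some $i$.
With $A=A(z(s_1))$, the Metzler property and (\ref{key}) give, at $s_1$,
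\[
\frac{d|v_i|}{ds}\leq A_{ii}|v_i|+\sum_{j\neq i}A_{ij}|v_j|
\leq r\,(Ax^\star)_i\leq-\lambda rx^\star_i<\dot r\,x^\star_i.
\]
This is impossible, since $|v_i|-rx^\star_i$ is negative before $s_1$ and zero
at $s_1$. Hence $\|v\|_\star<r$ throughout. So $z$ stays in a compact subset
of $\Rp$ and exists for all $s\geq0$. Letting $\rho\to\|v(0)\|_\star$ and
$\nu\to\lambda$ gives (\ref{rate}).
\end{proof}

\begin{rem}
The matrix $A(0)$ and the identity $A(0)x^\star=-h(0)$ are already in
\cite{MGB06}, which builds on work of Smith \cite{Smith86a,Smith86b}. There,
$A(0)$ is compared with $A(x^\star)=Dh(x^\star)$, and Perron--Frobenius theory
yields local stability. Uniqueness then takes Brouwer's theorem, and global
attraction takes the comparison theorem for cooperative systems. Comparing
$A(0)$ with $A(x)$ at every $x\geq0$ gives the three conclusions together.
\end{rem}

\begin{rem}
Weighted maximum norms are a familiar tool for monotone systems
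\cite{Coogan,FBJ}, and the passage from (\ref{key}) to (\ref{rate}) is the
standard diagonal dominance estimate. Sontag \cite{Sontag} has recently used
such an estimate, in logarithmic coordinates, for Michaelis--Menten networks.
\end{rem}

\subsection{Sufficient conditions for H1}

For $f$ of class $C^1$, the second set of hypotheses of \cite{MGB06} can be
grouped as follows.

\begin{hypo}[H2]\leavevmode
\begin{enumerate}
\item H1-1 holds.
\item $f(0)\geq0$, and the system $\dot x=f(x)$ is concave and cooperative.
\item There is $\beta_m\geq0$ such that, for each $\beta>\beta_m$, we have
$\beta f(0)+c\gg0$, and $\beta f+c$ vanishes at some $x^\star_\beta\gg0$.
\end{enumerate}
\end{hypo}

\begin{prop}
H2 implies H1. Moreover, assume H2, let $\gamma>\beta_m$, and define
$\|\cdot\|_\star$ and $\lambda$ as in Theorem~\ref{spcc} for $h=\gamma f+c$.
Then every solution of (\ref{loop}) with $x(0)\gg0$ satisfies
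\begin{equation}\label{online}
\|x(t)-x^\star_\gamma\|_\star\leq
\exp\Bigl(-\lambda\int_0^ty(\sigma)\,d\sigma\Bigr)\,
\|x(0)-x^\star_\gamma\|_\star.
\end{equation}
The integral is at least $mt$, for a constant $m>0$ that depends on $x(0)$.
\end{prop}

\begin{proof}
As in \cite[Proposition 2]{MGB06}, if $x\geq0$ and $x_i=0$, then
\[
f_i(x)-f_i(0)=\sum_{j\neq i}x_j\int_0^1
\frac{\partial f_i}{\partial x_j}(\theta x)\,d\theta\geq0.
\]
This gives H1-2, and shows that $\dot z=\beta f(z)+c$ is strongly positive for
$\beta>\beta_m$. That system is also concave and cooperative, so
Theorem~\ref{spcc} gives H1-3. By (\ref{clock}) and (\ref{formula}) we have
$\dot\tau=y$, and so $\int_0^ty=\tau(t)\geq mt$. Taking $s=\tau(t)$ in
(\ref{rate}) gives (\ref{online}).
\end{proof}

\section{Illustrative Example}

The first example of \cite{MGB06} is a bioreactor with substrate $x_1$ and
biomass $x_2$, which can be bistable under a constant input. Its data are
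\[
f(x)=\begin{pmatrix}x_{1,in}-x_1\\-x_2\end{pmatrix},\qquad
c=\begin{pmatrix}-k\\1\end{pmatrix},\qquad
\psi(x)=\frac{\mu_mx_1x_2}{K_m+x_1+x_1^2/K_i},
\]
where all parameters are positive. H2 holds with $\beta_m=k/x_{1,in}$, and
$x^\star_\gamma=(x_{1,in}-k/\gamma,\ 1/\gamma)$ for $\gamma>\beta_m$. Here
$h(z)=-\gamma(z-x^\star_\gamma)$, so $\lambda=\gamma$. For $x_0\gg0$, formula
(\ref{formula}) becomes
\[
x(t)=x^\star_\gamma+e^{-\gamma\tau(t)}(x_0-x^\star_\gamma),\qquad
\tau(t)=\int_0^ty(\sigma)\,d\sigma.
\]
The controlled state moves along the straight segment from $x_0$ to
$x^\star_\gamma$, and (\ref{online}) is an equality. The constant $\lambda$
therefore cannot be increased in general.

\section{Discussion}

Under H1, the feedback $u=\gamma y$ separates the known and unknown parts of
the model. The data $f$, $c$ and $\gamma$ fix the path of the state, while
$\psi$ fixes only its speed, through the scalar equation (\ref{clock}). Since
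the path ends at an interior point, $\psi$ stays between two positive constants
along it, and Theorem~\ref{main} follows. This argument produces no Lyapunov
function, and the theorem asks for none.

Under the stronger hypotheses H2, the whole passage from checkable conditions
to global stabilization is elementary. It also gives the bound (\ref{online}),
whose exponential factor can be computed during operation from the known data
and the accumulated output.

\begin{thebibliography}{99}

\bibitem{Chicone}
C.~Chicone.
\newblock {\em Ordinary Differential Equations with Applications}.
\newblock Springer, 1999.

\bibitem{Coogan}
S.~Coogan.
\newblock Separability of {L}yapunov functions for contractive monotone
systems.
\newblock arXiv:1609.06258, 2016.

\bibitem{Farina}
L.~Farina and S.~Rinaldi.
\newblock {\em Positive Linear Systems: Theory and Applications}.
\newblock Wiley, 2000.

\bibitem{FBJ}
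H.~R. Feyzmahdavian, B.~Besselink, and M.~Johansson.
\newblock Stability analysis of monotone systems via max-separable {L}yapunov
functions.
\newblock arXiv:1607.07966, 2016.

\bibitem{Furtat}
I.~B. Furtat.
\newblock Weighted phase volume method in stability analysis: integral
criteria and ellipsoidal reachable sets.
\newblock arXiv:2607.05033, 2026.

\bibitem{Kurzweil}
J.~Kurzweil.
\newblock On the inversion of {L}japunov's second theorem on stability of
motion.
\newblock {\em American Mathematical Society Translations, Series 2},
24:19--77 (original published in 1956).

\bibitem{LSW}
Y.~Lin, E.~D. Sontag, and Y.~Wang.
\newblock A smooth converse {L}yapunov theorem for robust stability.
\newblock {\em SIAM Journal on Control and Optimization}, 34:124--160, 1996.

\bibitem{Luenberger}
D.~G. Luenberger.
\newblock {\em Introduction to Dynamic Systems}.
\newblock Wiley, 1979.

\bibitem{Thesis}
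L.~Mailleret.
\newblock {\em Stabilisation globale de syst\`emes dynamiques positifs mal
connus. Applications en biologie}.
\newblock PhD thesis, Universit\'e de Nice Sophia Antipolis, 2004.

\bibitem{MBS04}
L.~Mailleret, O.~Bernard, and J.-P. Steyer.
\newblock Nonlinear adaptive control for bioreactors with unknown kinetics.
\newblock {\em Automatica}, 40:1379--1385, 2004.

\bibitem{MGB06}
L.~Mailleret, J.-L. Gouz\'e, and O.~Bernard.
\newblock Global stabilization of a class of partially known positive systems.
\newblock INRIA research report, arXiv:math/0607466, 2006.

\bibitem{MGB08}
L.~Mailleret, J.-L. Gouz\'e, and O.~Bernard.
\newblock Global stabilization of a class of partially known nonnegative
systems.
\newblock {\em Automatica}, 44, 2008.

\bibitem{Smith86a}
H.~L. Smith.
\newblock Cooperative systems of differential equations with concave
nonlinearities.
\newblock {\em Nonlinear Analysis}, 10:1037--1052, 1986.

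\bibitem{Smith86b}
H.~L. Smith.
\newblock On the asymptotic behavior of a class of deterministic models of
cooperating species.
\newblock {\em SIAM Journal on Applied Mathematics}, 46:368--375, 1986.

\bibitem{Sontag}
E.~D. Sontag.
\newblock Global stability of {M}ichaelis--{M}enten networks.
\newblock arXiv:2610.24351, 2026.

\end{thebibliography}

\end{document}
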